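\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{A short proof of the $H_2$ performance improvement of dynamic droop control in swing equation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic droop control (iDroop) replaces the constant gain of a grid-connected inverter by a first order lead-lag filter. Jiang, Pates, and Mallada studied it on linearized swing networks with identical buses, driven by white power disturbances and white measurement noise. They found the tuning that minimizes the $H_2$ norm, and proved that a suitably tuned iDroop strictly outperforms droop control unless the droop gain is already optimal. Their proof solves Lyapunov equations mode by mode and then analyzes the resulting two-parameter formula. This paper gives a short, self-contained proof of the full theorem that needs no such formula. One energy balance shows that the squared norm of iDroop is a convex combination of the squared norms of two droop controllers, whose gains are the high and low frequency gains of the filter. The theorem then follows from the shape of the function $x+1/x$. The same method recovers the closed form of the norm. It also extends the theorem to arbitrary inertias and filter poles, provided the other parameters scale with the bus ratings.
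\end{abstract}

\section{Introduction}

Power grids lose inertia as inverter-based sources displace synchronous machines, and the inverters are increasingly expected to help regulate frequency. An inverter acts on a noisy measurement. A high gain therefore suppresses power disturbances but also injects noise into the grid, and the design must balance the two effects.

Mallada~\cite{M16} proposed iDroop, a lead-lag controller whose high frequency gain can be chosen independently of its steady-state droop gain. Jiang, Pates, and Mallada~\cite{JPM17} established its advantage for networks with homogeneous parameters. Their main result, \cite[Theorem 2]{JPM17}, identifies the tuning with the smallest $H_2$ norm. Unless the droop gain is already optimal, it also gives an interval of high frequency gains on which iDroop strictly outperforms droop control, for every position of the filter pole.

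The proof in~\cite{JPM17} has two stages. The first diagonalizes the network and solves a Lyapunov equation for each mode, treating the zero mode separately. The second studies the resulting formula through a limit, a derivative in each parameter, and a case analysis that places the optimal gain between the roots of a quadratic. The later article~\cite{JPM21} allows parameters proportional to the bus ratings. It too works from an explicit norm, obtained from a general formula for fourth order transfer functions, and from limit and monotonicity lemmas. We know of no earlier proof that avoids this computation.

In this paper we replace both stages by one observation: the cost of iDroop is a convex combination of the costs of two constant gains (Theorem~\ref{th:convex}). The main result of~\cite{JPM17} follows at once, under its original assumptions (Theorem~\ref{th:main}). The weights of the combination need not be known, and so the proof uses no diagonalization, no Lyapunov equation, and no analysis of the dependence on the filter pole. As by-products we recover the norm formula of \cite[Theorem 1]{JPM17} (Corollary~\ref{cor:formula}) and treat a class of heterogeneous networks that includes the proportional swing networks of~\cite{JPM21} (Corollary~\ref{cor:hetero}). The delay analysis of~\cite{JPM17} is independent of these results and is not revisited.

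The energy balance that we use is classical. It is a form of Bode's resistance integral theorem~\cite{Bode}, and in mechanics it says that the power absorbed from white noise is fixed by the mass; see e.g.~\cite{Langley}. The closest argument for power networks is due to Poolla, Bolognani, and D\"orfler~\cite{PBD17}. For constant damping, they compare the $H_2$ norm with a damping-weighted trace identity, which gives bounds in general and the exact norm when the ratio of disturbance to damping is uniform. Under that uniformity, the variances at individual buses are computed in~\cite{Wang}. Passive network structure is also used to solve $H_2$ problems analytically in~\cite{Pates}. The step added here is that a first order lead-lag filter splits the dissipation and the injected noise between its two limiting gains \emph{with the same weights}.

\section{Preliminaries}

\subsection{Power Network Model}

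We work with the homogeneous model of~\cite{JPM17}. There are $n$ buses, with phases $\theta\in\mathbb{R}^n$ and frequency deviations $\omega\in\mathbb{R}^n$.

\subsubsection*{Bus Dynamics}
Every bus has inertia $m>0$, damping $d>0$, and an inverter that applies negative feedback from the measured frequency through
\begin{equation}\label{eq:c}
c(s)=\frac{\nu s+\delta\rho}{s+\delta}.
\end{equation}
The droop gain $\rho>0$, written $r_r^{-1}$ in~\cite{JPM17}, is fixed. The design parameters are $\nu\geq0$ and $\delta\geq0$. Droop control (DC) is the law $c\equiv\rho$, which is the case $\nu=\rho$ of \eqref{eq:c}.

\subsubsection*{Network Dynamics}
The buses exchange power through the weighted Laplacian $L$ of the transmission network. We use only that $L$ is real, symmetric, and positive semidefinite, and all our statements hold for any such matrix.

\subsubsection*{Closed Loop Model}
Let $k_pw_p$ be the power disturbance and $k_\omega w_\omega$ the measurement noise, where $k_p,k_\omega>0$ and $w_p,w_\omega$ are uncorrelated standard white noises in $\mathbb{R}^n$. The closed loop is
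\begin{align*}
\dot\theta&=\omega,\\
m\dot\omega&=-d\omega-L\theta+z-\nu(\omega+k_\omega w_\omega)+k_pw_p,\\
\dot z&=-\delta z+\delta(\nu-\rho)(\omega+k_\omega w_\omega).
\end{align*}
Eliminating $\theta$ and $z$, the transfer matrix from $(w_p,w_\omega)$ to $\omega$ is
\begin{equation}\label{eq:G}
G(s)=H(s)\begin{bmatrix}k_pI&-k_\omega c(s)I\end{bmatrix},
\end{equation}
where
\[
H:=Y^{-1},\qquad Y(s):=\big(ms+d+c(s)\big)I+\frac{1}{s}L .
\]

\subsection{Performance Measure}

A rational function is called stable if it has no pole in $\re s\geq0$. The cost is the squared $H_2$ norm
\[
J(\nu,\delta):=\|G\|_{H_2}^2=\frac{1}{2\pi}\int_{-\infty}^{\infty}\|G(j\xi)\|_F^2\,d\xi,
\]
where $\|\cdot\|_F$ is the Frobenius norm. For stable $G$ this is the steady-state variance $\lim_{t\to\infty}E[\omega(t)^T\omega(t)]$ of the system started at rest. We write $J_{\rm DC}$ for the cost of droop control.

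For a scalar function $\varphi$ of $\xi$, put
\[
\avg{\varphi}:=\frac{1}{2\pi}\int_{-\infty}^{\infty}\varphi(\xi)\,\|H(j\xi)\|_F^2\,d\xi .
\]
Inside these brackets $c$ stands for $c(j\xi)$. By \eqref{eq:G},
\begin{equation}\label{eq:cost}
J(\nu,\delta)=\avg{k_p^2+k_\omega^2|c|^2}.
\end{equation}

Our only tool is the resistance integral~\cite{Bode}: if $F$ is rational and stable, and $sF(s)\to\kappa\in\mathbb{R}$ as $s\to\infty$, then
\begin{equation}\label{eq:bode}
\frac{1}{2\pi}\int_{-\infty}^{\infty}\re F(j\xi)\,d\xi=\frac{\kappa}{2}.
\end{equation}
Indeed, $F(s)=\kappa/s+O(|s|^{-2})$, so the integral converges absolutely. By Cauchy's theorem, $\int_{-jR}^{jR}F(s)\,ds$ may be taken along the right semicircle of radius $R$, where it equals $j\pi\kappa+O(1/R)$.

\section{Performance under Measurement Noise and Power Disturbances}\label{sec:main}

This section contains the proof of the main theorem. We first reduce iDroop to two constant gains, and then compare constant gains with each other.

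\subsection{$H_2$ Norm of iDroop as a Convex Combination}

A unit impulse of power at a bus deposits kinetic energy $1/(2m)$. The next lemma says that the damping and the inverters together dissipate all of it.

\begin{lemma}[Energy balance]\label{lem:energy}
For all $\nu,\delta\geq0$, the matrices $H$ and $G$ are stable, and
\begin{equation}\label{eq:energy}
\avg{d+\re c}=\frac{n}{2m}.
\end{equation}
\end{lemma}

\begin{proof}
If $\re s>0$, then $s$, $1/s$, $s/(s+\delta)$, and $\delta/(s+\delta)$ have nonnegative real parts. Hence $\re(v^*Y(s)v)\geq d\|v\|^2$ for all $v\in\mathbb{C}^n$, and $\|H(s)\|\leq1/d$. Being bounded on the open right half plane, $H$ has no pole in its closure. Since $c$ is stable, so is $G$.

At $s=j\xi\neq0$ we have $Y+Y^*=2(d+\re c)I$. Taking the trace of $H+H^*=H(Y+Y^*)H^*$ gives
\[
\re\tr H=(d+\re c)\,\|H\|_F^2 .
\]
Now apply \eqref{eq:bode} to $F=\tr H$, for which $\kappa=n/m$.
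\end{proof}

For a constant gain $x\geq0$, the ratio of noise intensity to damping is
\[
\gamma(x):=\frac{k_p^2+k_\omega^2x^2}{d+x}.
\]

\begin{theorem}[Reduction to two gains]\label{th:convex}
In the homogeneous model, for all $\nu,\delta\geq0$ there is $\alpha\in(0,1]$, equal to $1$ when $\delta=0$, such that
\begin{equation}\label{eq:convex}
J(\nu,\delta)=\frac{n}{2m}\big[\alpha\,\gamma(\nu)+(1-\alpha)\,\gamma(\rho)\big].
\end{equation}
In particular, $J_{\rm DC}=\frac{n}{2m}\gamma(\rho)$.
\end{theorem}

\begin{proof}
For $\xi\neq0$, \eqref{eq:c} gives
\begin{equation}\label{eq:split}
\re c(j\xi)=\frac{\nu\xi^2+\rho\delta^2}{\xi^2+\delta^2},\quad
|c(j\xi)|^2=\frac{\nu^2\xi^2+\rho^2\delta^2}{\xi^2+\delta^2}.
\end{equation}
Let $a:=\avg{\xi^2/(\xi^2+\delta^2)}$ and $b:=\avg{\delta^2/(\xi^2+\delta^2)}$. Then $a>0$ because $H\not\equiv0$, while $b\geq0$, with $b=0$ when $\delta=0$. By \eqref{eq:split}, equations \eqref{eq:energy} and \eqref{eq:cost} read
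\begin{subequations}\label{eq:pair}
\begin{align}
\frac{n}{2m}&=(d+\nu)\,a+(d+\rho)\,b,\label{eq:pair-a}\\
J(\nu,\delta)&=\gamma(\nu)\,(d+\nu)\,a+\gamma(\rho)\,(d+\rho)\,b.
\end{align}
\end{subequations}
Take $\alpha:=2m(d+\nu)a/n$. Droop control is the case $\nu=\rho$.
\end{proof}

\subsection{Improvement over Droop Control}

We can now prove \cite[Theorem 2]{JPM17}.

\begin{theorem}[Jiang, Pates, and Mallada]\label{th:main}
In the homogeneous model, let
\[
\nu^*:=-d+\sqrt{d^2+k_p^2/k_\omega^2}.
\]
\begin{itemize}
\item[(i)] If $(k_p/k_\omega)^2\neq2\rho d+\rho^2$, then $\nu^*\neq\rho$, and every $\nu\in[\nu^*,\rho)$ or $\nu\in(\rho,\nu^*]$ gives $J(\nu,\delta)<J_{\rm DC}$ for all $\delta\geq0$.
\item[(ii)] The pair $(\nu^*,0)$ minimizes $J$ over all $\nu,\delta\geq0$.
\item[(iii)] If $(k_p/k_\omega)^2=2\rho d+\rho^2$, then $\nu^*=\rho$ and $J(\nu^*,\delta)=J_{\rm DC}$ for all $\delta\geq0$.
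\end{itemize}
\end{theorem}

\begin{proof}
Since $(d+\nu^*)^2=d^2+k_p^2/k_\omega^2$, the condition in (iii) is equivalent to $\nu^*=\rho$, and
\[
\gamma(x)=k_\omega^2\left[(d+x)+\frac{(d+\nu^*)^2}{d+x}-2d\right].
\]
Thus $\gamma$ strictly decreases on $[0,\nu^*]$ and strictly increases on $[\nu^*,\infty)$. Each claim now follows from \eqref{eq:convex}. For (i), $\gamma(\nu)<\gamma(\rho)$ and $\alpha>0$. For (ii), $\gamma(\nu)$ and $\gamma(\rho)$ are at least $\gamma(\nu^*)$, so $J(\nu,\delta)\geq\frac{n}{2m}\gamma(\nu^*)=J(\nu^*,0)$. For (iii), $\gamma(\nu^*)=\gamma(\rho)$.
\end{proof}

Equation \eqref{eq:convex} also explains why the conclusion is the same for every $\delta$. The gain $\nu$ decides whether iDroop improves on droop control, which happens exactly when $\gamma(\nu)<\gamma(\rho)$. The pole and the network decide only what fraction $\alpha$ of that improvement is realized.

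\begin{remark}
The minimum in (ii) cannot be lowered by a filter of higher order. Let every bus use the same proper real rational $c$, with $H$ and $cH$ stable. The second paragraph of the proof of Lemma~\ref{lem:energy} still gives \eqref{eq:energy}. Completing the square, as in Wiener and Kalman filtering,
\[
k_p^2+k_\omega^2|c|^2=2k_\omega^2\nu^*(d+\re c)+k_\omega^2|c-\nu^*|^2 .
\]
Hence $\|G\|_{H_2}^2=nk_\omega^2\nu^*/m+k_\omega^2\avg{|c-\nu^*|^2}$, which is smallest for $c\equiv\nu^*$.
\end{remark}

\section{Explicit Norm and Heterogeneous Networks}

The proof of Theorem~\ref{th:main} does not depend on this section, which records two further uses of the method.

\subsection{Closed Form of the $H_2$ Norm}

A second application of \eqref{eq:bode} determines $\alpha$ and yields \cite[Theorem 1]{JPM17}. This also confirms that $J$ is the function optimized in that paper.

\begin{corollary}[Explicit norm \cite{JPM17}]\label{cor:formula}
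In the homogeneous model, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L$, and put
\[
\Delta_i:=(d+\nu+m\delta)\,\delta\,(d+\rho)+(d+\nu)\lambda_i .
\]
For $\nu\geq0$ and $\delta>0$,
\[
J(\nu,\delta)=\frac{n\gamma(\nu)}{2m}
+\sum_{i=1}^n\frac{\delta^2(\nu-\rho)\big[\gamma(\nu)-(\nu+\rho)k_\omega^2\big]}{2\Delta_i}.
\]
For $\delta=0$ the same formula holds with the sum omitted.
\end{corollary}

\begin{proof}
The case $\delta=0$ is part of Theorem~\ref{th:convex}, so let $\delta>0$. An orthogonal diagonalization of $L$ writes $J$ as a sum of the costs of $n$ scalar systems. We may therefore assume $n=1$ and $L=\lambda_i$.

The function $F:=H/(s+\delta)$ is stable, $sF(s)\to0$, and
\[
1/F=(s+\delta)(ms+d+\lambda_i/s)+\nu s+\delta\rho .
\]
Using $\re F=|F|^2\re(1/F)$,
\[
\re F(j\xi)=\frac{\lambda_i+\delta(d+\rho)-m\xi^2}{\xi^2+\delta^2}\,|H(j\xi)|^2 .
\]
So \eqref{eq:bode} gives $m\delta^2a=\big(\lambda_i+\delta(d+\rho)\big)b$, and by \eqref{eq:pair-a},
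\[
1-\alpha=\frac{(d+\rho)b}{(d+\nu)a+(d+\rho)b}=\frac{m\delta^2(d+\rho)}{\Delta_i}.
\]
Insert this in \eqref{eq:convex}. The definition of $\gamma$ gives
\[
(d+\rho)\big(\gamma(\rho)-\gamma(\nu)\big)=(\nu-\rho)\big[\gamma(\nu)-(\nu+\rho)k_\omega^2\big],
\]
and the formula follows.
\end{proof}

\subsection{Arbitrary Inertias and Filter Poles}

Following~\cite{JPM21}, assign a rating $f_i>0$ to bus $i$. Let its damping be $f_id$, and let its disturbance and measurement noise be $k_pf_i^{1/2}w_{p,i}$ and $k_\omega f_i^{-1/2}w_{\omega,i}$. Let its controller be $f_ic_i(s)$, where $c_i$ is \eqref{eq:c} with $\delta_i$ in place of $\delta$. The modal decomposition in~\cite{JPM21} further requires inertias $M_i=f_im$ and a common value of $\delta_i$. Neither is needed for the comparison with droop control.

\begin{corollary}\label{cor:hetero}
Under the above scaling, let $M_i>0$ and $\delta_i\geq0$ be arbitrary. For every $\nu\geq0$, the steady-state variance of $\omega_k$ is
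\[
J_k=\frac{\alpha_k\gamma(\nu)+(1-\alpha_k)\gamma(\rho)}{2M_k},
\]
where $\alpha_k\in(0,1]$, and $\alpha_k=1$ if all $\delta_i$ vanish. Consequently, with $\delta=(\delta_1,\dots,\delta_n)$, the conclusions of Theorem~\ref{th:main} hold for each $J_k$ and for their sum.
\end{corollary}

\begin{proof}
Now $Y=\diag\big(M_is+f_i(d+c_i)\big)+L/s$. As in Lemma~\ref{lem:energy}, $H=Y^{-1}$ is stable, and $sH_{kk}(s)\to1/M_k$. On the imaginary axis, the $(k,k)$ entry of $H+H^*=H(Y+Y^*)H^*$ gives
\[
\re H_{kk}=\sum_i f_i\,(d+\re c_i)\,|H_{ki}|^2,
\]
while
\[
J_k=\frac{1}{2\pi}\int_{-\infty}^{\infty}\sum_i f_i\,\big(k_p^2+k_\omega^2|c_i|^2\big)\,|H_{ki}|^2\,d\xi .
\]
Define $a>0$ and $b\geq0$ by
\[
(a,b):=\frac{1}{2\pi}\int_{-\infty}^{\infty}\sum_i f_i\,\frac{(\xi^2,\ \delta_i^2)}{\xi^2+\delta_i^2}\,|H_{ki}|^2\,d\xi .
\]
By \eqref{eq:bode} and \eqref{eq:split}, equations \eqref{eq:pair} hold with $1/(2M_k)$ and $J_k$ on the left. Take $\alpha_k:=2M_k(d+\nu)a$. The proof of Theorem~\ref{th:main} then applies unchanged.
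\end{proof}

\section{Conclusions and Future Work}

In a homogeneous swing network, the frequency variance under iDroop is an average of the variances under its two limiting gains. This fact follows from one energy balance, and it reduces the performance theorem of~\cite{JPM17} to a comparison of constant gains. The argument tolerates arbitrary inertias and filter poles, but it uses a function $\gamma$ that is common to all buses. Networks without such a function, and models with turbine dynamics, are natural subjects for further work.

\end{document}
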